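# Provable Explanations for Neural Additive Models in Logarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinally-minimal sufficient explanation is a smallest set of features whose values guarantee a prediction. Bassan et al. (2026) compute one for a Neural Additive Model (NAM) with $n$ features using $O(\log n)$ verifier calls, after a preprocessing phase that sorts the features by importance. That phase bisects all $n$ components, and its cost grows without bound as importances approach each other. We show that it can be removed. A deterministic algorithm finds a cardinally-minimal explanation with at most $5\lceil\log_2(n+1)\rceil$ calls **in total**, regardless of precision or ties. Each call verifies one copy of the NAM components followed by a sorting network, and the explanation is read from at most two counterexamples. If the verifier answers only yes or no, one extra parallel batch of $2n$ calls suffices. Both bounds are optimal up to constant factors under standard complexity assumptions. We also prove that the decision problem, previously placed between coNP and $\Delta_2^P$, is coNP-complete. Finally, for NAMs with sparse feature interactions, we reduce the number of calls from linear in the model size to logarithmic in $n$.

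## 1 Introduction

Most post-hoc explanations of neural networks carry no guarantee. Sufficient explanations do: a verifier certifies that the prediction cannot change while the selected features stay fixed (Ignatiev et al., 2019). Small explanations are the most informative, but finding a smallest one is $\Sigma_2^P$-hard for general networks (Barceló et al., 2020).

NAMs (Agarwal et al., 2021) are easier. The main theorem of Bassan et al. (2026) finds a smallest explanation on $\rho$ processors with

$$O\big((n/\rho)\log\kappa+\log n\big)$$

calls per processor. Here $\kappa=\max_i(\beta_i-\alpha_i)/\xi_i$, where $[\alpha_i,\beta_i]$ encloses the output of component $i$ and $\xi_i$ is its separation from its neighbours in the importance order. In terms of the encoding size $m$, their worst-case guarantee is $O(m)$ calls, against a logarithmic lower bound. *Is the dependence on precision inherent?*

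**Our contributions.** It is not, and the factor $n$ also disappears when the verifier returns counterexamples. Write $q_n=\lceil\log_2(n+1)\rceil$.

| Task | Best previous result | This paper |
|---|---|---|
| Explanation, total calls | $O(n\log\kappa+\log n)$ (Bassan et al., 2026) | $5q_n$, using counterexamples |
| Explanation, rounds of yes/no calls | $O((n/\rho)\log\kappa+\log n)$ (same) | $\lceil 2n/\rho\rceil+5q_n$ |
| Minimum size, yes/no calls | $O(m)$ (same) | $q_n$ |
| Is the minimum size at most $k$? | coNP-hard, in $\Delta_2^P$ (Bassan et al., 2025) | coNP-complete |
| Explanation, interaction blocks of size $\le s$ | $O(m)$ rounds (Refaeli et al., 2026) | $O(s+\log n)$ calls, using counterexamples |

**Our algorithm vs. previous algorithms.** Earlier algorithms estimate the importances numerically and then optimize over the estimates. Ours asks about *ranks*, for example: "would freeing the second and fifth least important features be safe?" One call answers this although we do not know which features these are. If raising a single rank by one changes the answer, then *every* counterexample splits the features correctly at that rank. Two well-chosen splits determine an optimal explanation. Rank queries involve a larger network than the univariate queries they replace, and Proposition 4 shows that some change of query is necessary for a yes/no verifier.

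## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. For a vector $v$, let $v(T)=\sum_{i\in T}v_i$, and let $v_{(1)}\le\dots\le v_{(n)}$ be its sorted entries. Vector inequalities are coordinatewise. A function $H$ is *monotone* if $v\le w$ implies $H(v)\le H(w)$. All input data are rational and encoded in binary.

### 2.2 Neural Network Verification

A *call* specifies a ReLU network $g$, a box, and a condition $g(z)>c$ or $g(z)\ge c$. The verifier either reports that no point of the box meets the condition, or returns such a point, a *counterexample*, of polynomial bit length. An algorithm must be correct whichever counterexample is returned. A *yes/no call* reveals only whether one exists.

The existence problem is in NP: guess the activation pattern and solve a linear program, whose optimal vertex has polynomial bit length (Sälzer and Lange, 2021). The minimum or maximum of two values costs $O(1)$ ReLUs.

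### 2.3 Neural Additive Models

A NAM has score $F(z)=\beta_0+\sum_{i=1}^n f_i(z_i)$, where each $f_i$ is a univariate ReLU network. It predicts class 1 if $F(z)\ge0$ and class 0 otherwise.

## 3 Provably Sufficient Explanations

Fix an input $x$ and the box $B=\{z:\|z-x\|_\infty\le\epsilon\}$. Section 7 discusses other norms.

**Definition 1.** A set $S\subseteq[n]$ is a *sufficient explanation* if every $z\in B$ with $z_S=x_S$ has the class of $x$. It is *cardinally minimal* if no sufficient explanation is smaller.

Let $M=|F(x)|$. Put $\sigma=1$ if $x$ has class 1 and $\sigma=-1$ otherwise. The *drop* and *importance* of feature $i$ are

$$d_i(z)=\sigma\big(f_i(x_i)-f_i(z_i)\big),\qquad \Delta_i=\max_{z\in B}d_i(z)\ge0 .$$

Call a number $y$ *safe* if $y\le M$ (when $x$ has class 1) or $y<M$ (when $x$ has class 0). Zero is safe, and so is any number below a safe one. The point $z$ has the class of $x$ exactly when $\sum_i d_i(z)$ is safe. Since coordinates vary independently,

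$$[n]\setminus T\text{ is sufficient}\iff\Delta(T)\text{ is safe}.\tag{1}$$

We therefore seek a largest $T$ with $\Delta(T)$ safe. If $\Delta$ were known, the greedy rule for linear models would find it (Barceló et al., 2020; Marques-Silva et al., 2020).

## 4 Cardinally-Minimal Explanations Without Importance Sorting

The algorithm has three stages: (i) find the optimal size, (ii) locate two ranks at which the features can be split, and (iii) recover the splits. Proofs are in Appendix A.

### 4.1 Stage 1: The Optimal Size from Rank Queries

The verifier can test any monotone function of $\Delta$ without our knowing $\Delta$.

**Proposition 1.** *Let $H$ be a monotone function computed by a ReLU network. Then $\max_{z\in B}H(d(z))=H(\Delta)$. Hence one call decides whether $H(\Delta)$ is safe. If it is not, the counterexample gives a vector $w=d(z)\le\Delta$ with $H(w)$ unsafe. The same holds for any other threshold.*

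We call $H$ the *head* of the call and $w$ a *witness*. For a set of ranks $R\subseteq[n]$, define

$$H_R(v)=\sum_{r\in R}v_{(r)} .$$

Order statistics are monotone, so $H_R$ is monotone. The sorting network of Batcher (1968), with $n$ wires and depth $O(\log^2 n)$, computes it using $O(n\log^2n)$ ReLUs. We call $R$ safe if $H_R(\Delta)$ is safe.

A *chain* is a sequence $R_0,\dots,R_N$ with $R_0$ safe and $H_{R_j}(\Delta)$ nondecreasing in $j$. Binary search finds its last safe member in $\lceil\log_2(N+1)\rceil$ calls. If that member has a successor, the search has also obtained a witness for the successor.

Stage 1 searches the chain $[0],[1],\dots,[n]$. Let $[t]$ be its last safe member. By (1), the minimum explanation size is $k=n-t$.

### 4.2 Stage 2: Locating Two Cuts

**Definition 2.** A *crossing at $r$* is a pair $(R,R')$ of subsets of $[n]$ such that $r\in R$, $r+1\notin R$, $R'=(R\setminus\{r\})\cup\{r+1\}$, $R$ is safe and $R'$ is unsafe. A *cut* is a rank at which a crossing has been found, or one of the values $0$ and $n$.

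To find cuts close enough to $t$, we use the standard encoding of $t$-subsets by Young diagrams. A *diagram* is an integer sequence $k\ge\lambda_1\ge\dots\ge\lambda_t\ge0$, identified with its set of cells $\{(u,v):1\le v\le\lambda_u\}$. It stands for the rank set

$$R(\lambda)=\{t+1-u+\lambda_u: u\in[t]\},$$

and is called safe when that set is. The empty diagram stands for $[t]$.

Adding the cell $(u,v)$ raises the rank $t-u+v$ by one. Consequently, subdiagrams of safe diagrams are safe. The rectangle $g\times h$, with $g$ rows of length $h$, stands for

$$[t-g]\cup\{t-g+h+1,\dots,t+h\}.\tag{2}$$

Given $\lambda\subset\nu$ with $\lambda$ safe and $\nu$ unsafe, the routine $\mathrm{Cross}(\lambda,\nu)$ adds the cells of $\nu\setminus\lambda$ one at a time, row by row from the first row and left to right. Every intermediate shape is a diagram. Binary search on this chain finds a cell $(u,v)\in\nu\setminus\lambda$ whose addition destroys safety. The routine returns the cut $t-u+v$ and stores its crossing and witness.

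**Algorithm 1: Two-Cut Search**

1. Let $D_j=\min(j,t)\times\min(j,k)$. Find the largest $j\le\max(t,k)$ with $D_j$ safe. If $j=\max(t,k)$, return $(0,n)$.
2. Set $r\gets\mathrm{Cross}(D_j,D_{j+1})$.
3. If $r\le t$, set $g\gets t-r$ and find the largest $h\le k$ with $g\times h$ safe.
   - If $h=k$, return $(r,n)$.
   - Otherwise return $\big(r,\ \mathrm{Cross}(g\times h,\ g\times(h+1))\big)$.
4. If $r>t$, set $h\gets r-t$ and find the largest $g\le t$ with $g\times h$ safe.
   - If $g=t$, return $(0,r)$.
   - Otherwise return $\big(\mathrm{Cross}(g\times h,\ (g+1)\times h),\ r\big)$.

For the analysis, fix an ordering of the features by nondecreasing importance, and let $L_r$ consist of its first $r$ features.

**Proposition 2.** *Algorithm 1 makes at most $4q_n$ calls and uses only their yes/no answers. It returns cuts $(a,b)$ with $a\le t\le b$ such that $\Delta(T)$ is safe for every $T$ with $L_a\subseteq T\subseteq L_b$ and $|T|=t$.*

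### 4.3 Stage 3: From Ranks to Features

It remains to identify $L_a$ and $L_b$. A witness need not be close to $\Delta$, and may order many features incorrectly. At a crossing, however, it cannot put any feature on the wrong side.

**Proposition 3.** *Let $(R,R')$ be a crossing at $r$.*

*(a) If $w\le\Delta$ and $H_{R'}(w)$ is unsafe, then the indices of the $r$ smallest entries of $w$ form exactly $L_r$, however ties are broken.*

*(b) Without a witness, $L_r$ can be found by $n$ independent yes/no calls, each with a head of $O(n\log^2n)$ ReLUs.*

Stage 3 recovers $L_a$ and $L_b$ in this way, using $L_0=\emptyset$ and $L_n=[n]$ for trivial cuts. It picks any $t$-set $T$ between them and outputs $[n]\setminus T$.

**Overall complexity results.** The three stages give our main theorem.

**Theorem 1.** *For every ReLU NAM with $n$ features, input $x$ and radius $\epsilon$, a cardinally-minimal sufficient explanation can be computed in deterministic polynomial time with either*

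*(a) at most $5\lceil\log_2(n+1)\rceil$ verifier calls, or*

*(b) at most $5\lceil\log_2(n+1)\rceil$ yes/no calls, followed by one batch of at most $2n$ independent yes/no calls.*

*Each call contains at most one copy of each component and a head of $O(n\log^2n)$ ReLUs.*

Both counts have the optimal order, even among algorithms that may submit arbitrary networks to the verifier.

**Theorem 2.**

*(a) Deciding whether a NAM has a sufficient explanation of at most a given size is coNP-complete. The minimum size can be computed with $q_n$ yes/no calls, and is $\mathrm{FP}^{\mathrm{NP}}[O(\log m)]$-complete under metric reductions.*

*Now fix $n$, and consider deterministic polynomial-time algorithms that output a cardinally-minimal explanation for every instance with $n$ features.*

*(b) Unless the polynomial hierarchy collapses, each needs at least $\log_2(n+1)-1$ calls in the worst case.*

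*(c) Unless $\mathrm P=\mathrm{NP}$, each that uses only yes/no calls needs at least $n$ of them in the worst case.*

In part (a) the upper bounds are new, while the hardness statements are due to Bassan et al. (2025, 2026).

The next proposition shows that Theorem 1(b) is out of reach for the two query types of Bassan et al. (2026).

**Proposition 4.** *Let $n=2t+1\ge3$. Suppose a deterministic algorithm knows $M$ and the predicted class, and accesses the model only through the yes/no questions "is $\Delta_i\le c$?" and "is $S$ sufficient?". For every integer $\tau\ge1$, it needs more than $\min\{\tau,\binom{2t}{t}-2\}$ questions to find a cardinally-minimal explanation on some instance whose importances have $\tau+O(\log n)$ bits.*

## 5 Extension to Feature Interactions

Following Refaeli et al. (2026), a model is *$s$-sparse* if

$$F(z)=\beta_0+\sum_{j=1}^J F_j(z_{C_j}),$$

where $C_1,\dots,C_J$ partition $[n]$, each $|C_j|\le s$, and each $F_j$ is a ReLU network. Their algorithm uses a number of refinement rounds linear in the encoding size, each combining verification with two mixed-integer programs.

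Such models have no importance order, so Stage 2 does not apply. We instead look for a short path in a graph with unknown edge lengths. Precision is eliminated by measuring errors in units of the *unknown* slack of the shortest path, which a monotone head can do.

**Theorem 3.** *A cardinally-minimal sufficient explanation of an $s$-sparse model can be computed deterministically in time $\mathrm{poly}(m,2^s)$ with $O(s+\log n)$ verifier calls. Each call contains at most $2^s$ copies of each block and a head of size $\mathrm{poly}(n,2^s)$.*

In particular, polynomial time and $O(\log n)$ calls suffice whenever $s=O(\log n)$.

## 6 Related Work

**Formal explanations of additive models.** The closest work is Bassan et al. (2026), from which we take the problem, the importances $\Delta_i$ and the reduction (1). Bassan et al. (2025) classify many explanation tasks for additive models, and leave minimum sufficient explanations of NAMs between coNP and $\Delta_2^P$. Refaeli et al. (2026) introduce the sparse setting and the blockwise deviations used in Appendix C. They also prove $\Sigma_2^P$-hardness for unrestricted interactions of constant order, so Theorem 3 needs some structural assumption.

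**Bounded queries.** Oracles that return witnesses were studied by Buss, Krajíček and Takeuti (1993). Janota and Marques-Silva (2016) show that logarithmically many witness calls suffice for some minimal-set problems, such as backbones. The underlying *census* idea (Hemachandra, 1989; Buss and Hay, 1991) is that once the number of true NP statements is known, a witness for that many identifies them all. We use it in Proposition 3(a) and in Step 2 of Appendix C. It does not by itself choose among exponentially many optimal explanations. That is the role of the two-cut search and the slack-relative test, which to our knowledge are new. Theorem 2(b) adapts the usual simulation of bounded queries in the Boolean hierarchy (see Beigel, 1991).

## 7 Limitations

Our results count calls, and we report no experiments. A rank query couples all $n$ inputs and may be much slower than a univariate query, so we make no claim about wall-clock time. We assume an exact, complete verifier. We do not treat winner-versus-all multi-class explanations, whose margin is not additive.

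We also require a box. Bassan et al. (2026) experiment with $\ell_\infty$ and state their results for general $\ell_p$, but their exchange argument needs a product domain too. To see this, let $\mathrm{clip}(y)=\min(1,\max(0,y))$ and take the unit $\ell_1$ ball around $0$ with

$$F(z)=4-4\,\mathrm{clip}(10z_1-9)-3\,\mathrm{clip}(10z_2-4)-2\,\mathrm{clip}(10z_3-4).$$

The set $\{2\}$ is sufficient, since features 1 and 3 cannot both contribute. The set $\{1\}$ is not, as $z=(0,\frac12,\frac12)$ shows, although feature 1 is the most important.

## 8 Conclusion

Optimal explanations of a NAM require neither the values nor the full order of its feature importances. Five binary searches and two counterexamples suffice, and logarithmically many calls are necessary unless the polynomial hierarchy collapses. The logarithmic bound survives sparse interactions. Whether verifiers can be made to answer rank queries quickly on trained models remains open.

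# Appendix

**Appendix A** proves Propositions 1–3 and Theorem 1.
**Appendix B** proves Theorem 2 and Proposition 4.
**Appendix C** proves Theorem 3.

## A Proofs for the Main Algorithm

### A.1 Proof of Proposition 1

Every $z\in B$ satisfies $d(z)\le\Delta$, so $H(d(z))\le H(\Delta)$. Each $d_i$ is continuous and depends only on $z_i$. Choosing a maximizer in each coordinate therefore gives one point $z^*\in B$ with $d(z^*)=\Delta$. The remaining claims follow by calling the verifier on $H\circ d$. ∎

### A.2 Proof of Proposition 2

*Number of calls.* There are at most four binary searches. The chains of rectangles have at most $\max(t,k)\le n$ steps. Each use of Cross adds cells from at most one row and one column, hence at most $k+t=n$ cells. So each search costs at most $q_n$ calls. No step inspects a witness.

*The returned cuts.* We claim that

$$a\le t\le b\quad\text{and}\quad(t-a)\times(b-t)\text{ is safe}.\tag{3}$$

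If Step 1 returns, then $t\times k$ is safe, which is (3). Otherwise $D_j$ is safe and $D_{j+1}$ is not. The cell $(u,v)$ found in Step 2 has $u,v\in[j+1]$, so $|r-t|=|v-u|\le j$.

Suppose $r\le t$. Then $g=t-r\le\min(j,t)$, so $g\times\min(j,k)\subseteq D_j$ is safe. Hence $h\ge\min(j,k)$.

- If $h=k$, then (3) holds for $(r,n)$.
- If $h<k$, then $h\ge j\ge g$. Cross finds a cell $(u,h+1)$ with $1\le u\le g$, so $b=t-u+h+1$ satisfies $t+1\le b\le t+h$. Thus $(t-a)\times(b-t)\subseteq g\times h$ is safe.

Suppose $r>t$. Then $h=r-t\le\min(j,k)$, so $\min(j,t)\times h\subseteq D_j$ is safe. Hence $g\ge\min(j,t)$.

- If $g=t$, then (3) holds for $(0,r)$.
- If $g<t$, then $g\ge j\ge h$. Cross finds a cell $(g+1,v)$ with $1\le v\le h$, so $a=t-g-1+v$ satisfies $t-g\le a\le t-1$. Thus $(t-a)\times(b-t)\subseteq g\times h$ is safe.

*Safety of $T$.* The set $T$ consists of $L_a$ and $t-a$ features with ranks in $\{a+1,\dots,b\}$. Therefore

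$$\Delta(T)\le\sum_{i=1}^{a}\Delta_{(i)}+\sum_{i=b-(t-a)+1}^{b}\Delta_{(i)} .$$

By (2), the right side is $H_R(\Delta)$ for the rank set $R$ of $(t-a)\times(b-t)$. It is safe by (3). ∎

### A.3 Proof of Proposition 3

Define

$$Q=\{c\in R:c\le r\}\cup\{c-1:c\in R,\ c\ge r+2\}\subseteq[n-1].$$

Let $v_{-i}$ be $v$ with entry $i$ deleted, and put $G_i(v)=H_Q(v_{-i})$. This is a monotone head with $O(n\log^2n)$ ReLUs.

Sort $v$, breaking ties arbitrarily, and let $i$ have position $p$. The $c$-th smallest entry of $v_{-i}$ is $v_{(c)}$ if $c<p$, and $v_{(c+1)}$ if $c\ge p$. So $G_i(v)$ is nonincreasing as a function of $p$. It equals $H_{R'}(v)$ at $p=r$ and $H_R(v)$ at $p=r+1$. Hence

$$p\le r\ \Rightarrow\ G_i(v)\ge H_{R'}(v),\qquad p>r\ \Rightarrow\ G_i(v)\le H_R(v).\tag{4}$$

Take $v=\Delta$. Since $R$ is safe and $R'$ is not, (4) gives

$$G_i(\Delta)\text{ is unsafe}\iff i\in L_r.\tag{5}$$

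Testing the heads $G_1,\dots,G_n$ proves (b).

For (a), let $i$ be among the first $r$ positions in a sorted order of $w$. By monotonicity and (4),

$$G_i(\Delta)\ge G_i(w)\ge H_{R'}(w).$$

The last number is unsafe, so $i\in L_r$ by (5). There are $r$ such indices and $|L_r|=r$, so they form $L_r$. ∎

### A.4 Proof of Theorem 1

Stages 1 and 2 use at most $q_n+4q_n$ calls. Each nontrivial cut comes with a crossing. If the verifier returns counterexamples, it also comes with a witness for the unsafe member of that crossing. Proposition 3 then gives $L_a$ and $L_b$ with no further calls in case (a), and with at most $2n$ independent calls in case (b).

By Proposition 2 and (1), the output $[n]\setminus T$ is sufficient, and it has size $n-t$. Any $T'$ with $|T'|>t$ has $\Delta(T')\ge H_{[t+1]}(\Delta)$, which is unsafe. So no smaller explanation exists.

Outside the calls, the algorithm only builds heads, evaluates the components at counterexamples, and sorts. This takes polynomial time. ∎

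## B Proofs of the Complexity Results

### B.1 Encoding Satisfiability

Like Bassan et al. (2026), we decode a truth assignment from one real input.

**Lemma 1.** *From CNF formulas $\varphi_1,\dots,\varphi_n$ one can construct in polynomial time an $n$-feature instance whose unique cardinally-minimal explanation is $\{i:\varphi_i\text{ is satisfiable}\}$.*

*Proof.* For a formula $\varphi$ on $\ell$ variables and a real input $z$, set

$$u_1=z-1,\qquad y_j=\mathrm{clip}(3u_j-1),\qquad u_{j+1}=3u_j-2y_j\qquad(j\in[\ell]).$$

Always $y\in[0,1]^\ell$. For $\alpha\in\{0,1\}^\ell$, take $z=1+\sum_j2\alpha_j3^{-j}\in[1,2)$. Inductively, $u_j=\sum_{i\ge j}2\alpha_i3^{j-1-i}$. This is at least $2/3$ if $\alpha_j=1$ and below $1/3$ otherwise. Hence $y=\alpha$.

Give the two literals of variable $j$ the values $y_j$ and $1-y_j$. Let $c(z)$ be the minimum over clauses of the largest literal value in the clause, and put

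$$g_\varphi(z)=\min\{\mathrm{ReLU}(z),\ \mathrm{ReLU}(2c(z)-1)\}.$$

This is a polynomial-size ReLU network with values in $[0,1]$ and $g_\varphi(0)=0$. If $\varphi$ is satisfiable, it attains $1$ on $[1,2)$. If $g_\varphi(z)>0$, every clause has a literal of value above $1/2$, so rounding $y$ satisfies $\varphi$.

Take $F(z)=\frac12-\sum_ig_{\varphi_i}(z_i)$, $x=0$ and $\epsilon=2$. Then $M=\frac12$, and $\Delta_i$ is $1$ if $\varphi_i$ is satisfiable and $0$ otherwise. Apply (1). ∎

### B.2 Proof of Theorem 2

**(a)** For $0\le k\le n$, an explanation of size at most $k$ exists exactly when $[n-k]$ is safe. By Proposition 1, this says that one call has no counterexample, which is a coNP condition. Lemma 1 with $n=1$ and $k=0$ gives hardness.

Stage 1 computes the size with $q_n=O(\log m)$ yes/no calls. The maximum number of simultaneously satisfiable clauses of a CNF formula is $\mathrm{FP}^{\mathrm{NP}}[O(\log m)]$-complete under metric reductions (Krentel, 1988). Given such a formula, use the Cook–Levin theorem to build $\varphi_i$ expressing that at least $i$ of its clauses can be satisfied. The minimum explanation size in Lemma 1 is then that maximum.

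**(b)** The class $\mathrm{BH}_j$ consists of the languages

$$\{\omega:\ \omega\text{ lies in an odd number of }A_1,\dots,A_j\}$$

for NP sets $A_1\supseteq\dots\supseteq A_j$. If $\mathrm{BH}_n\subseteq\mathrm{BH}_j$ for some $1\le j<n$, the polynomial hierarchy collapses (Kadin, 1988).

Suppose an algorithm uses at most $q$ calls, padded to exactly $q$. Let $L\in\mathrm{BH}_n$. Given $\omega$, reduce the $n$ membership questions to formulas and run the algorithm on the instance from Lemma 1. Its output has odd size exactly when $\omega\in L$.

A *transcript* is a completed simulation, with $q$ calls and within the time bound, in which each call is answered in one of two ways: by $1$ with a valid counterexample, or by $0$, which is not checked. Its *value* is the $(q+1)$-bit integer formed by the answers in order, most significant first, followed by the parity of the output size. Transcripts can be checked in polynomial time. Let $V(\omega)$ be the largest value.

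A transcript of value $V(\omega)$ has no incorrect $0$. Otherwise, replace the first such answer by a counterexample and continue with correct answers, obtaining a larger value. Thus $\omega\in L$ exactly when $V(\omega)$ is odd.

The sets $\{\omega:V(\omega)\ge j\}$, for $1\le j\le2^{q+1}-1$, are nested and in NP. Hence $\mathrm{BH}_n\subseteq\mathrm{BH}_{2^{q+1}-1}$. Unless the hierarchy collapses, $2^{q+1}-1\ge n$.

**(c)** We use the following theorem (Beigel, Kummer and Stephan, 1995; Ogihara, 1995). If, for some fixed $n$, a polynomial-time algorithm maps any $n$ formulas to a vector in $\{0,1\}^n$ *different from* their satisfiability vector, then $\mathrm P=\mathrm{NP}$.

Suppose $n-1$ yes/no calls suffice. Simulate the algorithm on the instance from Lemma 1 under all $2^{n-1}$ answer sequences, stopping at its time bound. This lists at most $2^{n-1}$ vectors, including the satisfiability vector. Output any vector not on the list. ∎

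### B.3 Proof of Proposition 4

Let $M=2t+1$. For numbers $\theta<\theta'$ in $I=(2,\,2+\frac1{2t})$ and a $t$-set $U\subseteq[2t]$, put

$$\Delta_i=\theta\ \ (i\in U),\qquad\Delta_i=\theta'\ \ (i\in[2t]\setminus U),\qquad\Delta_n=M-t\theta\in(\tfrac12,1).$$

These importances are realized by $F(z)=M-\sum_i\Delta_iz_i$ with $x=0$ and $\epsilon=1$.

Every set of at most $t$ features has safe total. Every set with more than $t$ members of $[2t]$ has unsafe total. The remaining sets are $U'\cup\{n\}$ with $U'\subseteq[2t]$ and $|U'|=t$, and these have safe total exactly when $U'=U$. So the unique cardinally-minimal explanation is $[2t]\setminus U$.

An adversary maintains an open subinterval of $I$ that will contain both $\theta$ and $\theta'$. A threshold question compares one of them with a number. The adversary keeps a subinterval of at least half the length that lies on one side of this number, and answers accordingly. It declares every queried set $U'\cup\{n\}$ unsafe, which excludes one candidate for $U$. All other sufficiency answers are independent of the parameters.

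After at most $\min\{\tau,\binom{2t}t-2\}$ questions, two candidates for $U$ remain. The interval has length at least $2^{-\tau}/(2t)$, so it contains dyadic numbers $\theta<\theta'$ with $\tau+O(\log n)$ bits. This gives two instances that agree with every answer and have different unique solutions. ∎

## C Proof of Theorem 3

**The graph.** For each block $j$ and each $U\subseteq C_j$, make a copy of $F_j$ with its own input variables. The coordinates in $U$ range over their intervals and the others are fixed to $x$. Let $d_{j,U}$ be $\sigma$ times the difference between $F_j(x_{C_j})$ and the output of this copy, and let $\Delta_{j,U}$ be its maximum. Since the blocks are disjoint, $[n]\setminus T$ is sufficient exactly when $\sum_j\Delta_{j,T\cap C_j}$ is safe.

Form a layered multigraph on vertices $(j,c)$ with $0\le j\le J$ and $0\le c\le n$. For each $U\subseteq C_j$ with $c+|U|\le n$, draw an edge $e$ from $(j-1,c)$ to $(j,c+|U|)$, and set $d_e=d_{j,U}$ and $\Delta_e=\Delta_{j,U}$. Discard vertices unreachable from $(0,0)$. There are at most $N=n(n+1)2^s$ edges. Paths from $(0,0)$ to $(J,c)$ correspond to sets $T$ of size $c$. Call a path $P$ safe if $\Delta(P)$ is safe.

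The copies have independent inputs, so all drops attain their maxima simultaneously, and Proposition 1 holds for vectors indexed by edges. Shortest-path lengths in an acyclic graph are monotone in the edge lengths, and are computed with polynomially many additions and minima. All heads below are therefore monotone ReLU networks of size $\mathrm{poly}(N)$.

**Step 1: the size.** Supersets of sufficient explanations are sufficient. Binary search, with the shortest length from $(0,0)$ to $(J,c)$ as head, therefore finds the largest $t$ for which a safe path to $(J,t)$ exists. From now on, a *path* runs from $(0,0)$ to $(J,t)$, and edges on no path are deleted. Any safe path yields a cardinally-minimal explanation.

**Step 2: removing useless edges.** Let $p_e(v)$ be the least $v$-length of a path through $e$. Call $e$ *useless* if $p_e(\Delta)$ is unsafe. Find the number $u$ of useless edges by binary search over $i$, using the $i$-th largest of the values $p_e(v)$ as head.

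If $u>0$, the call for $i=u$ gives $w\le\Delta$ for which at least $u$ values $p_e(w)$ are unsafe. The corresponding edges are useless by monotonicity, so they are exactly the useless edges. Delete them.

Let $E$ be the remaining edge set and $K=|E|$. All safe paths survive, and each edge of $E$ lies on one. Let $\mu(v)$ be the least $v$-length of a path in $E$. The *slack*

$$\gamma=M-\mu(\Delta)\ge0$$

is not known to the algorithm.

**Lemma 2.** *Every path $P$ in $E$ satisfies $\Delta(P)\le\mu(\Delta)+J\gamma=M+(J-1)\gamma$.*

*Proof.* Let $\delta(y)$ be the $\Delta$-distance in $E$ from $(0,0)$ to $y$. Take an edge $e\in E$ from $y$ to $y'$, and a safe path through it whose part after $y'$ has length $\eta$. Then

$$\delta(y)+\Delta_e+\eta\le M\qquad\text{and}\qquad\delta(y')+\eta\ge\mu(\Delta).$$

Subtracting gives $\Delta_e\le\delta(y')-\delta(y)+\gamma$. Sum over the $J$ edges of $P$. ∎

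**Step 3: covering paths.** Without calling the verifier, choose paths $P_1,\dots,P_K$ in $E$ that together cover $E$. Binary search with the heads $\min_{i'\le i}v(P_{i'})$ either finds the first safe $P_i$, which we return, or shows that all are unsafe.

In the second case $\gamma>0$, since otherwise Lemma 2 would give every path the safe length $\mu(\Delta)$. Put $A(v)=\sum_{i=1}^Kv(P_i)$. As each $P_i$ is unsafe, Lemma 2 gives

$$0\le A(\Delta)-KM\le K(J-1)\gamma.\tag{6}$$

**Step 4: a witness accurate to within the slack.** For an integer $i\ge0$, consider the condition

$$A(v)-KM\ \ge\ i\,\big(M-\mu(v)\big).\tag{7}$$

It is equivalent to $A(v)+i\mu(v)\ge(K+i)M$, a threshold on a monotone head. One call therefore decides it at $v=\Delta$, where it reads $A(\Delta)-KM\ge i\gamma$. By (6), it holds for $i=0$ and fails for $i>K(J-1)$.

Make the call for $i=0$, and then find by binary search the largest $i$ for which it holds. This also gives a vector $w\le\Delta$ satisfying (7) for that $i$. Since $\mu(w)\le\mu(\Delta)$ and $i$ is largest,

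$$A(w)-KM\ge i\gamma,\qquad A(\Delta)-KM<(i+1)\gamma .$$

Thus $A(\Delta-w)<\gamma$. The vector $\Delta-w$ is nonnegative and every edge of $E$ occurs in $A$, so

$$\sum_{e\in E}(\Delta_e-w_e)<\gamma .$$

Return a path $P$ in $E$ of least $w$-length. Then

$$\Delta(P)<w(P)+\gamma=\mu(w)+\gamma\le\mu(\Delta)+\gamma=M,$$

so $P$ is safe for either class.

**Number of calls.** The four steps use at most

$$q_n+2\lceil\log_2(N+1)\rceil+1+\lceil\log_2(NJ)\rceil=O(s+\log n)$$

calls. All other work is polynomial in $m$ and $2^s$. ∎
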